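# Short Proofs of the Statistical Guarantees for AdaDetectGPT

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaDetectGPT (Zhou et al., 2025) detects text written by a large language model (LLM) and comes with finite-sample bounds on its error rates. We give short, self-contained proofs of these bounds. The false negative bound, including the martingale Berry–Esseen inequality behind it, follows at full strength from one explicit nonnegative supermartingale. The oracle bound on the true negative rate follows from a perturbed linear system and a second-moment estimate. Its constant depends on the passage length and the signal, and we show that it must. The asymptotic lower bound that motivates the training objective is false as stated. We give a counterexample and prove a corrected version.

## 1 Introduction

A detector of machine-written text is hard to act on unless its error rates are known. AdaDetectGPT is one of the few logits-based detectors with such an analysis. It transforms token log-probabilities by a learned witness function, standardizes their sum as in Fast-DetectGPT (Bao et al., 2024), and compares the result with a normal quantile.

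The main result of Zhou et al. (2025) is a finite-sample guarantee in two parts. Their Theorem 2 controls the false negative rate (FNR), and their Theorem 3 compares the true negative rate (TNR) with that of an oracle. Their Theorem 1 is an asymptotic TNR bound used to choose the training objective. We keep this numbering.

**Our contribution.** We prove Theorem 2 under its original hypotheses, with the same rate and in two-sided form. The proof uses Taylor's formula and Markov's inequality, and invokes no central limit theorem. We prove Theorem 3 with an explicit constant and without exponential concentration inequalities. Theorem 1 cannot be proved as stated, so we refute it and supply a hypothesis under which it holds.

### 1.1 Related works

**Martingale normal approximation.** The original FNR proof cites Corollary 1 of Bolthausen (1982), which contains the main difficulty. Fan (2019) observes that the published proof of that corollary seems to omit a term, which here would have order $L^{-1/3}$ for passages of length $L$; see also Mourrat (2013). No such term arises below.

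The closest results are Lemma 3.3 of Grama and Haeusler (2000) and its extension, Theorem 2.1 of Fan (2019). They give the rate $\varepsilon|\log\varepsilon|+h$ when the increments are bounded by $\varepsilon$ and the total conditional variance is within $h^2$ of one. Fan credits the bounded case to earlier work of Grama. Our normal approximation lemma could be deduced from these results, so its proof is our contribution and its rate is not.

Fan's proof applies a smoothing inequality, makes a random time change, bounds the Taylor remainders in terms of the unknown Kolmogorov distance, and solves the resulting inequality for that distance. A further step extends the martingale to handle a general random variance. Recent multivariate results include Su and Sun (2026) and Wu (2026), the latter again by a recursive bound. We keep the Gaussian test function and the smoothing scale of this literature, but absorb each remainder pointwise. This removes all the steps just listed.

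**Special functions.** Proving a martingale inequality by exhibiting a suitable function is the method of Burkholder (1984). Armstrong and Zeitouni (2014) use self-similar solutions of parabolic equations to study controlled martingales. Ramdas and Martinez-Taboada (2026) correct a Gaussian test function into a nonnegative supermartingale to build confidence sets. We have not found the correction (3) below in earlier work.

**Detection guarantees.** Our margin argument is the standard one for plug-in classifiers (Audibert and Tsybakov, 2007), also used by Zhou et al. (2025). Zhou et al. (2026) state a TNR lower bound of the same form as the original Theorem 1 for a richer detector. We have not examined its hypotheses.

## 2 Preliminaries

**Task and settings.** A passage $\boldsymbol X=(X_1,\dots,X_L)$, with $L\ge2$, comes from a human law $p=\prod_tp_t$ or a known LLM law $q=\prod_tq_t$, where $q_t>0$. The training data are $n$ independent passages from $p$, independent of $\boldsymbol X$.

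For a bounded witness function $w$, put $Z_t=w(\log q_t(X_t|X_{<t}))$. Write $\mathbb E_t^q$ and $\mathrm{Var}_t^q$ for the mean and variance when the prefix is fixed and $X_t$ is drawn from $q_t(\cdot|X_{<t})$. Set
$$
\sigma_q^2=\frac1L\sum_t\mathrm{Var}_t^qZ_t,\qquad
\bar\sigma_q^2=\frac1L\sum_t\mathrm{Var}_{\boldsymbol X\sim q}Z_t,
$$
and use the same notation for $p$.

**The detector.** Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(\alpha)$. A passage is labeled human when
$$
T_w:=\frac{\sum_t(Z_t-\mathbb E_t^qZ_t)}{\sigma_q\sqrt L}\le z_\alpha. \tag{1}
$$
If $\sigma_q=0$, we read (1) with the denominator cleared. The probability of (1) is $\mathrm{FNR}_w$ under $q$ and $\mathrm{TNR}_w$ under $p$.

**The learned witness.** The drift of $-T_w$ on human text, and its population version, are
$$
T_w^{(2)}=\frac{\sum_t(\mathbb E_t^qZ_t-\mathbb E_t^pZ_t)}{\sigma_q\sqrt L},\qquad
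T_w^{(2*)}=\frac{\mathbb E_p\sum_t(\mathbb E_t^qZ_t-\mathbb E_t^pZ_t)}{\sqrt{L\,\mathbb E_p\sigma_q^2}}.
$$
Witnesses are learned in the class $w=\beta^\top\phi$, where $\|\beta\|=1$ and $\phi:\mathbb R\to\mathbb R^d$ satisfies $\|\phi\|\le b$. All vector norms are Euclidean. With $\phi_t=\phi(\log q_t(X_t|X_{<t}))$, define
$$
m=\frac1L\sum_t(\mathbb E_t^q\phi_t-\phi_t),\quad
B=\frac1L\sum_t\mathrm{Cov}_t^q\phi_t,\quad
\mu=\mathbb E_pm,\quad \Sigma=\mathbb E_pB.
$$
Then
$$
T_w=-\frac{\sqrt L\,\beta^\top m}{\sqrt{\beta^\top B\beta}},\qquad
T_w^{(2*)}=\frac{\sqrt L\,\beta^\top\mu}{\sqrt{\beta^\top\Sigma\beta}}. \tag{2}
$$
The oracle $w^*$ maximizes the second expression. The estimator $\widehat w$ maximizes it with $\mu,\Sigma$ replaced by their training averages $\widehat\mu,\widehat\Sigma$.

## 3 A direct analysis of AdaDetectGPT

Part (a) introduces the function on which the argument rests. Part (b) corrects the TNR lower bound, and Part (c) states the finite-sample guarantees. The assumptions are listed in Appendix A and the proofs are in Appendix B.

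**(a) A corrected Gaussian test function.** Fix $0<h\le1/3$, and put $\eta=1/\log(1/h)<1$ and $A=4e^{10}$. For $x\in\mathbb R$ and $h^2\le r\le2$, define
$$
u(x,r)=\Phi(y)+\frac h{\sqrt r}\left(Ar^\eta e^{-y^2/2}+\frac{\eta}{1+y^2}\right),
\qquad y=\frac x{\sqrt r}. \tag{3}
$$
Here $x$ is the distance to the threshold and $r$ is, up to $O(h^2)$, the variance still to come.

The first term solves the heat equation, so it leaves no room for a Taylor remainder. The other two make $u$ a strict supersolution: the Gaussian term does so for bounded $y$, and the rational term for large $|y|$. Our choice of $\eta$ ensures that
$$
e^{-2}\le r^\eta\le2\qquad(h^2\le r\le2), \tag{4}
$$
and it is the source of the logarithm in the final rate.

**(b) The TNR lower bound.** Theorem 1 of Zhou et al. (2025) asserts, under variance conditions alone, that as $L\to\infty$,
$$
\mathrm{TNR}_w\ge\min\{\alpha+\Phi'(z_\alpha)T_w^{(2*)},\,1-\alpha\}-o(1). \tag{5}
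$$
The last step of their Lemma S2 applies Jensen's inequality to a minimum in the wrong direction, and Section 4 shows that (5) can fail. The following holds instead.

**Theorem 1 (TNR lower bound, corrected).** *Let $w$ be bounded and satisfy Assumption 3. For every $\alpha\in(0,1)$ and every real sequence $\tau_L$,*
$$
\mathrm{TNR}_w\ge\Phi(z_\alpha+\tau_L)-\mathbb P_p(T_w^{(2)}<\tau_L)-o(1).
$$
*In particular, (5) holds if $\alpha\le1/2$ and $(T_w^{(2)}-T_w^{(2*)})/(1+|T_w^{(2*)}|)\to0$ in probability under $p$.*

**(c) Statistical guarantees.** Let $V_L=\sigma_q^2/\bar\sigma_q^2$, evaluated at $\widehat w$ and $\boldsymbol X\sim q$.

**Theorem 2 (FNR).** *Suppose that $\bar\sigma_q\ge\sigma>0$ for the witness $\widehat w$. There is an absolute constant $C$ such that, for every $\alpha\in(0,1)$,*
$$
\mathbb E\,|\mathrm{FNR}_{\widehat w}-\alpha|
\le C\Big(1+\frac b\sigma\Big)\frac{\log L}{\sqrt L}
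+C\big(\mathbb E|V_L-1|\big)^{1/3}.
$$

**Theorem 3 (TNR).** *Under Assumptions 1 and 2, with $\Lambda=b(2\sqrt L+|z_\alpha|)$,*
$$
\mathbb E\,|\mathrm{TNR}_{\widehat w}-\mathrm{TNR}_{w^*}|
\le\frac{16b^3}{c_0\|\mu\|}\Big(1+\frac{C_\alpha\Lambda}{\sigma_*}\Big)\frac{d^\gamma}{\sqrt n}.
$$

Taking complements gives the bounds on the true and false positive rates.

**Corollary 4 (TPR and FPR).** *Under the respective hypotheses, the bounds of Theorems 2 and 3 also hold for $\mathbb E|\mathrm{TPR}_{\widehat w}-(1-\alpha)|$ and $\mathbb E|\mathrm{FPR}_{\widehat w}-\mathrm{FPR}_{w^*}|$.*

These statements compare with the originals as follows.

- The original Theorem 2 prints its last term without parentheses. We use the form $(\mathbb E|V_L-1|)^{1/3}$ that appears in its proof and in Lemma S1 there.
- The original Theorem 3 names only the eigenvalue condition. Its proof also uses the margin condition, and its Lemma S3 takes all the standing assumptions. Assumptions 1 and 2 list what we use.
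- For fixed $L$ and $\|\mu\|$ bounded below, Theorem 3 is the claimed $O(d^\gamma/\sqrt n)$ bound. The original proof obtains a constant free of $L$ by treating the numerator of (1) as a martingale under $p$, which in general it is not.

## 4 Counterexamples

**The bound (5) can fail.** Fix $\alpha<1/2$ and put $\pi=1/2-\alpha$. Under $q$, let the tokens be independent bits with success probability $2/3$. Under $p$, let
$$
p_1(1)=\pi,\qquad p_t(1|X_{<t})=\tfrac13\big(2-X_1t^{-1/4}\big)\quad(t\ge2).
$$
Choose $w$ so that $Z_t=X_t$.

Then $\sigma_q^2=\bar\sigma_q^2=2/9$. Both $\sigma_p^2$ and $\bar\sigma_p^2$ are at least $\min\{\pi(1-\pi),2/9\}$ and tend to $2/9$ uniformly over passages. So Assumption 3 holds. By affine invariance, it holds for every witness that separates the two log-probabilities. Moreover,
$$
T_w^{(2*)}=\frac{\frac23-\pi+\frac\pi3\sum_{t=2}^Lt^{-1/4}}{\sqrt{2L/9}}\longrightarrow\infty,
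$$
so (5) would give $\liminf\mathrm{TNR}_w\ge1-\alpha$.

Given $X_1=0$, however, the remaining tokens have law $q$. The de Moivre–Laplace theorem therefore gives
$$
\limsup_{L\to\infty}\mathrm{TNR}_w\le\pi+(1-\pi)\alpha<\tfrac12<1-\alpha.
$$

**The constant in Theorem 3 must depend on $L$.** Take $\alpha=1/2$. Under $q$, let the tokens be independent pairs of independent bits, with success probabilities $1/3$ and $1/4$. The four token probabilities are distinct, so we can choose $\phi$ with $\phi_t=X_t$. Then $B=\Sigma=\mathrm{diag}(2/9,3/16)$.

For $L=(12k)^2$, let $p$ be uniform on two passages, with $m=(L^{-1/2},1/4)$ and $m=(1/3,-1/4)$ respectively. Then $\|\mu\|\ge1/6$, the oracle coefficient is $(1,0)$, and $T_{w^*}<-2$ on both passages. Thus $\mathrm{TNR}_{w^*}=1$, and Assumptions 1 and 2 hold uniformly in $L$.

For odd $n$, the second passage is in the majority in the training data with probability $1/2$. In that case, if $L\ge25n^2$, the first passage has
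$$
m^\top\Sigma^{-1}\widehat\mu\le\frac3{2\sqrt L}-\frac1{3n}<0
$$
and is misclassified. Hence $\mathbb E\,\mathrm{TNR}_{\widehat w}\le3/4$ for arbitrarily large $n$.

**The constant must also depend on $\|\mu\|$.** Keep only the first bit and take $L=6$. Let $m=1/6$ with probability $2/3+1/n$, and $m=-1/3$ otherwise. Then $\mu=1/(2n)$ and $\mathrm{TNR}_{w^*}>2/3$, while the other constants stay fixed. With probability tending to $1/2$, we have $\widehat\mu<0$ and hence $\mathrm{TNR}_{\widehat w}<1/3$.

## 5 Conclusion

The FNR guarantee for AdaDetectGPT reduces to a one-step inequality for the function (3), and the oracle guarantee reduces to the stability of a linear system. The training objective gives the claimed TNR lower bound when the drift concentrates. Without concentration, the objective can be large because a small fraction of human passages is very easy to recognize.

## References

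Armstrong, S. N. and Zeitouni, O. Local asymptotics for controlled martingales. arXiv:1402.2402, 2014.

Audibert, J.-Y. and Tsybakov, A. B. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 35:608–633, 2007.

Bao, G., Zhao, Y., Teng, Z., Yang, L., and Zhang, Y. Fast-DetectGPT: Efficient zero-shot detection of machine-generated text via conditional probability curvature. *ICLR*, 2024.

Bolthausen, E. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*, 10:672–688, 1982.

Burkholder, D. L. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, 12:647–702, 1984.

Fan, X. Exact rates of convergence in some martingale central limit theorems. *J. Math. Anal. Appl.*, 469:1028–1044, 2019. arXiv:1608.08887.

Grama, I. and Haeusler, E. Large deviations for martingales via Cramér's method. *Stochastic Process. Appl.*, 85:279–293, 2000.

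Mourrat, J.-C. On the rate of convergence in the martingale central limit theorem. *Bernoulli*, 19:633–645, 2013.

Ramdas, A. and Martinez-Taboada, D. Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058, 2026.

Su, Z.-Y. and Sun, X. Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929, 2026.

Wu, W. Berry–Esseen bounds for multivariate martingale difference sequences in the convex distance. arXiv:2612.21113, 2026.

Zhou, H., Zhu, J., Su, P., Ye, K., Yang, Y., Gavioli-Akilagun, S. A. O. B., and Shi, C. AdaDetectGPT: Adaptive detection of LLM-generated text with statistical guarantees. *NeurIPS*, 2025. arXiv:2510.01268.

Zhou, H., Zhu, J., Yang, Y., and Shi, C. Detecting LLM-generated text with performance guarantees. arXiv:2601.06586, 2026.

## A Technical assumptions

**Assumption 1 (Margin).** $\mathbb P_p(|T_{w^*}-z_\alpha|\le x)\le C_\alpha x$ for all $x\ge0$.

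**Assumption 2 (Nondegeneracy).** For constants $c_0,\gamma,\sigma_*>0$, we have $\lambda_{\min}(\Sigma)\ge c_0d^{-\gamma}$, and the witness $w^*$ has $\sigma_q\ge\sigma_*$ almost surely under $p$. Also $\mu\ne0$.

**Assumption 3 (Variances).** Both $\sigma_p$ and $\sigma_q$ are almost surely at least a constant $\sigma_w>0$. As $L\to\infty$, we have $\sigma_q-\sigma_p\to0$ and $\bar\sigma_p/\sigma_p\to1$ in probability under $p$, and $\bar\sigma_q/\sigma_q\to1$ in probability under $q$.

Assumption 1 is the original margin condition. Its restriction to $x\le\delta_\alpha$ is removed by taking $C_\alpha\ge1/\delta_\alpha$. Assumption 2 combines the original eigenvalue condition with the original variance lower bound. The condition $\mu\neq0$ is needed for (2) to determine $w^*$. Assumption 3 combines the original Assumptions 3 and 4.

Our $\Sigma$ is the matrix implied by the objective in the main text of Zhou et al. (2025). Their appendix instead uses the pooled covariance
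$$
\Sigma=\frac1L\sum_t(H_t-g_tg_t^\top),\qquad
H_t=\mathbb E_p\mathbb E_t^q\phi_t\phi_t^\top,\quad
g_t=\mathbb E_p\mathbb E_t^q\phi_t, \tag{6}
$$
with its plug-in estimate. We prove Theorem 3 for either convention, used consistently in the objective and in Assumption 2.

## B Proofs

### B.1 Preparatory results

**Lemma 1 (One step).** *There is an absolute constant $c\in(0,1)$ with the following property. Let $\xi$ have mean zero and variance $v$, with $|\xi|\le c\eta h$. Then for all $x\in\mathbb R$ and $h^2\le r\le 2-v$,*
$$
\mathbb E\,u(x-\xi,r)\le u(x,r+v).
$$

*Proof.* Put $\psi(y)=1/(1+y^2)$ and
$$
\omega(x,r)=r^{-3/2}\psi(y)=\frac1{\sqrt r\,(r+x^2)}.
$$
The operator $\partial_r-\frac12\partial_x^2$ annihilates $\Phi(y)$ and $r^{-1/2}e^{-y^2/2}$. It sends $r^{-1/2}\psi$ to $-\frac12r^{-3/2}(\psi+y\psi'+\psi'')$. Since $y\psi'=2\psi^2-2\psi$ and $\psi''=6\psi^2-8\psi^3$,
$$
u_r-\tfrac12u_{xx}
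=\frac{\eta h}{r^{3/2}}\Big(Ar^\eta e^{-y^2/2}+\tfrac12\psi-4\psi^2+4\psi^3\Big)
\ge\frac{\eta h}4\,\omega. \tag{7}
$$
For the inequality, note that $4\psi^2\le\psi/4$ if $|y|\ge4$. If $|y|\le4$, then (4) gives $4\psi^2\le4\le Ar^\eta e^{-y^2/2}$.

Each of the three terms of $u$ has the form $kr^\nu g(y)$, with $|\nu|\le1/2$ and $0<kr^\nu\le2A$. Differentiation gives
$$
\partial_x^3(r^\nu g)=r^{\nu-3/2}g''',\qquad
\partial_r^2(r^\nu g)=r^{\nu-2}\Big(\nu(\nu-1)g+\big(\tfrac34-\nu\big)yg'+\tfrac14y^2g''\Big).
$$
In each case $g'''$, $\nu g$, $yg'$ and $y^2g''$ are $O(\psi)$; for $g=\Phi$, recall that $\nu=0$. So, for an absolute constant $C_1\ge1$,
$$
|u_{xxx}|\le C_1\omega,\qquad |u_{rr}|\le C_1\omega/\sqrt r.
$$

Take $c=1/(4C_1)$ and $\varepsilon=c\eta h$, so that $\varepsilon\le\sqrt r$. For $|s|\le\sqrt r$ we have $r+x^2\le3(r+(x+s)^2)$, and hence $\omega(x+s,r)\le3\omega(x,r)$. Also, $\omega/\sqrt r$ decreases in $r$. Taylor's formula, with $\mathbb E|\xi|^3\le\varepsilon v$ and $v/\sqrt r\le\varepsilon$, now yields
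$$
\begin{aligned}
\mathbb E\,u(x-\xi,r)&\le u+\tfrac v2u_{xx}+\tfrac12C_1\varepsilon v\omega,\\
u(x,r+v)&\ge u+vu_r-\tfrac12C_1\varepsilon v\omega,
\end{aligned}
$$
where the right sides are evaluated at $(x,r)$. By (7), the first left side exceeds the second by at most $v\omega(C_1\varepsilon-\eta h/4)=0$. ∎

**Lemma 2 (Normal approximation).** *Let $0<h\le1/3$. Let $\xi_1,\dots,\xi_L$ be martingale differences for a filtration $(\mathcal F_t)$, with $|\xi_t|\le ch/\log(1/h)$. Put $S_t=\sum_{i\le t}\xi_i$ and $V_t=\sum_{i\le t}\mathbb E(\xi_i^2|\mathcal F_{i-1})$. Then for every $z\in\mathbb R$,*
$$
\big|\mathbb P(S_L\le z\sqrt{V_L})-\Phi(z)\big|
\le(2A+2)h+\mathbb P(|V_L-1|>h^2).
$$

*Proof.* Let $x=z\sqrt{1+\mathrm{sgn}(z)h^2}$ and define
$$
M_t=\begin{cases}
u(x-S_t,\;1+2h^2-V_t)&\text{if }V_t\le1+h^2,\\
0&\text{otherwise.}
\end{cases}
$$
The process $V_t$ is predictable and nondecreasing. On $\{V_t\le1+h^2\}$, Lemma 1 applied conditionally gives $\mathbb E(M_t|\mathcal F_{t-1})\le M_{t-1}$. Elsewhere $M_t=0\le M_{t-1}$. Thus $M$ is a nonnegative supermartingale.

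Suppose that $S_L\le z\sqrt{V_L}$ and $|V_L-1|\le h^2$. Then $M_L$ is a value of $u$ with $y\ge0$ and $h^2\le r\le3h^2$. By (4), $M_L\ge\Phi(y)+e^{-y^2/2}\ge1$. Markov's inequality gives
$$
\mathbb P\big(S_L\le z\sqrt{V_L},\ |V_L-1|\le h^2\big)
\le M_0\le\Phi(\kappa z)+(2A+1)h,
$$
where $\kappa=\sqrt{(1+\mathrm{sgn}(z)h^2)/(1+2h^2)}\le1$. Since $|y\Phi'(y)|\le1$,
$$
|\Phi(\kappa z)-\Phi(z)|\le\int_\kappa^1\frac{ds}s\le\frac{3h^2}{2(1-h^2)}\le h.
$$
This proves the upper bound. For the lower bound, apply it to $-S$ and $-z$ and take complements. ∎

### B.2 Proof of Theorem 1

Work under $p$. The law of total variance gives $\bar\sigma_p\ge\sigma_w$. Hence the martingale differences $(Z_t-\mathbb E_t^pZ_t)/(\bar\sigma_p\sqrt L)$ are $O(L^{-1/2})$. Their total conditional variance $\sigma_p^2/\bar\sigma_p^2$ tends to one in probability. Apply Lemma 2, letting first $L\to\infty$ and then $h\to0$. It shows that
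$$
U=\frac{\sum_t(Z_t-\mathbb E_t^pZ_t)}{\sigma_p\sqrt L}
$$
is asymptotically standard normal. By Assumption 3, so is $T_w+T_w^{(2)}=(\sigma_p/\sigma_q)U$. The distribution functions converge uniformly because $\Phi$ is continuous. The first claim now follows from
$$
\{T_w+T_w^{(2)}\le z_\alpha+\tau_L\}\subseteq\{T_w\le z_\alpha\}\cup\{T_w^{(2)}<\tau_L\}.
$$

For the second claim, take $\tau_L=T_w^{(2*)}-\rho_L(1+|T_w^{(2*)}|)$, where $\rho_L\downarrow0$ so slowly that $\mathbb P_p(T_w^{(2)}<\tau_L)\to0$. Then $\Phi(z_\alpha+\tau_L)-\Phi(z_\alpha+T_w^{(2*)})\to0$, as one sees along any subsequence on which $T_w^{(2*)}$ converges in $[-\infty,\infty]$.

It remains to check the pointwise inequality used by Zhou et al. (2025),
$$
\Phi(z_\alpha+t)\ge\min\{\alpha+\Phi'(z_\alpha)t,\,1-\alpha\}.
$$
For $t\ge-2z_\alpha$, the left side is at least $1-\alpha$. For other $t$, integrate the bounds $\Phi'\le\Phi'(z_\alpha)$ on $(-\infty,z_\alpha]$ and $\Phi'\ge\Phi'(z_\alpha)$ on $[z_\alpha,-z_\alpha]$. ∎

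### B.3 Proof of Theorem 2

Condition on the training data. Under $q$, the variables
$$
\xi_t=\frac{Z_t-\mathbb E_t^qZ_t}{\bar\sigma_q\sqrt L}
$$
are martingale differences bounded by $2b/(\sigma\sqrt L)$. Their total conditional variance is $V_L$, and (1) is the event $S_L\le z_\alpha\sqrt{V_L}$. Set
$$
\delta=\mathbb E_q|V_L-1|,\qquad
K=2+\frac b{c\sigma},\qquad
h=\frac{K\log L}{\sqrt L}+\delta^{1/3}.
$$
Suppose that $h\le1/3$. Since $h\ge L^{-1/2}$, we have $ch/\log(1/h)\ge2cK/\sqrt L\ge|\xi_t|$. Lemma 2 and Markov's inequality give
$$
|\mathrm{FNR}_{\widehat w}-\alpha|\le(2A+2)h+\delta/h^2\le(2A+3)h.
$$
If $h>1/3$, the final bound is trivial. Average over the training data and use $\mathbb E(\delta^{1/3})\le(\mathbb E\delta)^{1/3}$. ∎

### B.4 Proof of Theorem 3

Put $\lambda=c_0d^{-\gamma}$ and $\theta=\Sigma^{-1}\mu$. By Cauchy–Schwarz, the coefficient vector of $w^*$ is $\theta/\|\theta\|$. With $\|\cdot\|_F$ the Frobenius norm, define
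$$
R=\frac{\|\widehat\mu-\mu\|}{\|\theta\|}+\|\widehat\Sigma-\Sigma\|_F.
$$
Suppose that $R<\lambda/2$. Then $\lambda_{\min}(\widehat\Sigma)\ge\lambda/2$, and $\widehat\theta=\widehat\Sigma^{-1}\widehat\mu$ satisfies
$$
\widehat\Sigma(\widehat\theta-\theta)=(\widehat\mu-\mu)-(\widehat\Sigma-\Sigma)\theta.
$$
Hence $\|\widehat\theta-\theta\|\le2R\|\theta\|/\lambda$. In particular $\widehat\theta\ne0$, and the coefficient vector of $\widehat w$ is $\widehat\theta/\|\widehat\theta\|$.

By (2), the witness with direction $\beta$ labels a passage human exactly when
$$
f(\beta):=\sqrt L\,\beta^\top m+z_\alpha\|B^{1/2}\beta\|\ge0.
$$
Since $\|m\|\le2b$ and $\mathrm{tr}\,B\le b^2$, the function $f$ is $\Lambda$-Lipschitz. If $\widehat w$ and $w^*$ label a passage differently, it follows that
$$
\sigma_*\|\theta\|\,|T_{w^*}-z_\alpha|
\le|f(\theta)|\le|f(\widehat\theta)-f(\theta)|\le2\Lambda R\|\theta\|/\lambda.
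$$
Assumption 1 therefore gives
$$
|\mathrm{TNR}_{\widehat w}-\mathrm{TNR}_{w^*}|
\le\Big(1+\frac{C_\alpha\Lambda}{\sigma_*}\Big)\frac{2R}\lambda. \tag{8}
$$
This also holds when $R\ge\lambda/2$, because the right side is then at least one.

It remains to bound $\mathbb ER$. By additivity of variance, an average of $n$ i.i.d. vectors of norm at most $D$ has expected distance at most $D/\sqrt n$ from its mean. Thus $\mathbb E\|\widehat\mu-\mu\|\le2b/\sqrt n$ and $\mathbb E\|\widehat\Sigma-\Sigma\|_F\le b^2/\sqrt n$. Under convention (6), the latter bound becomes $3b^2/\sqrt n$, since $\|\widehat g_t\widehat g_t^\top-g_tg_t^\top\|_F\le2b\|\widehat g_t-g_t\|$.

In both conventions $\mathrm{tr}\,\Sigma\le b^2$, so $\|\theta\|\ge\|\mu\|/b^2$. Using also $\|\mu\|\le2b$, we obtain
$$
\mathbb ER\le\frac{2b^3}{\|\mu\|\sqrt n}+\frac{3b^2}{\sqrt n}\le\frac{8b^3}{\|\mu\|\sqrt n}.
$$
Taking expectations in (8) proves the theorem. ∎
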